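# Exact Solvability Conditions for Expected Residual Minimization in Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang and Fukushima proved that the expected residual minimization (ERM) formulation of a stochastic linear complementarity problem, defined by the penalized Fischer–Burmeister function, has a nonempty and bounded solution set if the mean problem is monotone and strictly feasible. We replace this sufficient condition by necessary and sufficient ones and remove monotonicity. For an arbitrary mean $(A,p)$, we determine when the ERM solution set is nonempty and bounded for every square integrable distribution with that mean, when it is nonempty for every such distribution, and when it is nonempty for every such distribution with finite support. If $A$ is positive semi-definite, copositive-plus or a $P_*$ matrix, the three conditions are the consistency of $\{x>0,\ Ax+p>0\}$, of $\{x>0,\ Ax+p\ge0\}$ and of $\{x\ge0,\ Ax+p\ge0\}$, respectively. In each of the three cases, regularized solutions stay bounded as the regularization parameter tends to zero. We also characterize the means that guarantee solvability for the "min" function.

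**Key words.** Stochastic linear complementarity problem; expected residual minimization; existence of solution; regularization

## 1 Introduction

Given $A\in R^{n\times n}$ and $p\in R^n$, the linear complementarity problem LCP$(A,p)$ asks for a vector $x$ with

$$x\ge0,\quad Ax+p\ge0,\quad x^T(Ax+p)=0 .$$

We write SOL$(A,p)$ for its solution set. In a *stochastic linear complementarity problem* (SLCP), the data are a random matrix $M=M(\omega)$ and a random vector $q=q(\omega)$, and $x$ is chosen before $\omega$ is observed. Put

$$y(x):=Mx+q,\qquad \bar M:=E[M],\qquad \bar q:=E[q].$$

Usually no single $x$ solves all realizations. The failure is measured by an NCP function, that is, a function of $(a,b)$ that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. With the numbering of [5], we use the "min" function and the penalized Fischer–Burmeister (FB) function of [3]:

$$\phi_1(a,b):=\min(a,b),\qquad \phi_3(a,b):=\lambda\big(a+b-\sqrt{a^2+b^2}\big)+(1-\lambda)[a]_+[b]_+ .$$

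Here $\lambda\in(0,1)$ is fixed. Two deterministic formulations are compared in this paper.

• **Expected Residual Minimization (ERM) Formulation** [4]: for $l=1$ or $l=3$,

$$\min_{x\in R^n_+}\ f_l(x):=\sum_{i=1}^nE\big[\phi_l(x_i,y_i(x))^2\big]. \tag{1.1}$$

• **Expected Value (EV) Formulation** [9]: solve LCP$(\bar M,\bar q)$.

Their solution sets are denoted by $S_{ERM}$ and $S_{EV}$. Unless the "min" function is named, $S_{ERM}$ refers to $\phi_3$.

Fang, Chen and Fukushima [8] call $M$ a stochastic $R_0$ matrix if no $d\neq0$ solves LCP$(M(\omega),0)$ almost surely. For the "min" function, they showed that this property holds exactly when $S_{ERM}$ is nonempty and bounded for every $q$. Nonlinear extensions are given in [12, 15], and existence of ERM solutions is also the subject of [14].

The closest earlier work is that of Chen, Zhang and Fukushima [5, 6], who assume that $\bar M$ is positive semi-definite. Their main theorem says that $f_3$ has bounded level sets if $S_{EV}$ is nonempty and bounded. Thus $S_{ERM}$ is then nonempty and bounded as well. The 2005 manuscript also asserts that $S_{EV}\ne\emptyset$ alone keeps regularized solutions bounded, and hence implies $S_{ERM}\neq\emptyset$ [5, Theorem 2.4]. This assertion does not appear in the abstract of the published version [6]. It is false, even if the data are bounded and every $M(\omega)$ is positive semi-definite.

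**Example 1.1** Let $\omega$ be uniform on $[0,1]$, and let

$$M(\omega)=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\end{pmatrix}.$$

Then $S_{EV}=\{(t,0)\mid t\ge2\}$. For every $x\geq 0$, the component $y_2(x)=\omega x_1-1$ is negative with positive probability, so $f_3(x)>0$. For $t\ge1$, however,

$$f_3(t,0)=4\lambda^2\int_0^{1/t}(1-\omega t)^2\,d\omega=\frac{4\lambda^2}{3t}.$$

Hence $S_{ERM}=\emptyset$.

We determine exactly what the mean $(A,p)=(\bar M,\bar q)$ guarantees about the existence and boundedness of ERM solutions, with no assumption on $A$. The answer uses the following notion.

**Definition 1.1** A pair $(u,d)\in R^n_+\times R^n_+$ with $d\ne0$ is an *escape ray* of $(A,p)$ if

$$Ad\ge0,\qquad (u+d)^TAd=0,\qquad d_i(Au+p)_i\le0\quad(i=1,\dots,n).$$

It is *balanced* if $d^T(Au+p)=0$. It is *flat* if it is balanced and $Ad=0$.

Our main results, Theorems 3.1 and 3.3, say that the entries in each row of the following table are equivalent. All distributions are square integrable with mean $(A,p)$.

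| Property of $S_{ERM}$ | Condition for arbitrary $A$ | Condition for $A$ positive semi-definite, copositive-plus or $P_*$ |
|---|---|---|
| nonempty and bounded for every distribution | there is no escape ray | $Ax+p>0$ for some $x>0$ |
| nonempty for every distribution | every escape ray is flat | $Ax+p\ge0$ for some $x>0$ |
| nonempty for every finitely supported distribution | every escape ray is balanced | $Ax+p\ge0$ for some $x\ge0$ |

The existence theorem of [5, 6] is the sufficiency part of the first row for positive semi-definite $A$. The other two rows cover problems with unbounded level sets. They show that the assertion of [5, Theorem 2.4] is true when the distribution is finite or $\bar M$ is symmetric. They also identify all means for which it holds regardless of the distribution.

Two ingredients have precedents. Our treatment of level sets starts from the analysis of unbounded sequences in [3, 5, 8]. Pulling an unbounded sequence back without raising the objective is a standard approach to noncoercive problems [1, 2]. The main new steps are the estimate that makes this possible for $f_3$ and its regularization (Lemma 2.4), and the distributions that prove necessity.

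Section 2 treats a fixed distribution. Section 3 characterizes solvability over all distributions with a given mean and then specializes to monotone problems.

We write $\|\cdot\|$ for the Euclidean norm and $\|\eta\|_E:=(E\|\eta\|^2)^{1/2}$ for the $L^2$ norm of a random vector. Relations between random quantities hold almost surely. Their boundedness and convergence refer to $\|\cdot\|_E$ unless stated otherwise. Further, $[z]_\pm:=\max(0,\pm z)$ componentwise, $e$ is a vector of ones, $z_I$ is the subvector indexed by $I$, and a superscript $c$ denotes a complement.

## 2 Existence of solution

We use the following classical facts.

**Lemma 2.1**

1. *[10] For matrices $B,B'$ there is $c>0$ such that every consistent system $Bv\le b$, $B'v=b'$ has a solution with $\|v\|\le c(\|b\|+\|b'\|)$.*
2. *[13, Section 19] An affine image of a polyhedron is a polyhedron. The cone generated by a polyhedron containing the origin is closed. A nonempty polyhedron is the sum of a polytope and its recession cone.*
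3. *[7] If $A$ is a $P$-matrix or is strictly copositive, then LCP$(A,p)$ is solvable for every $p$.*

Let $\kappa:=\min(\lambda,1-\lambda)$ and $a\ge0$. Since $0\le a+b-\sqrt{a^2+b^2}\le\min(a,b)$ for $b\geq 0$, the definition of $\phi_3$ gives

$$\kappa([b]_-+a[b]_+)\le|\phi_3(a,b)|\le(2+a)|b|\qquad(b\in R), \tag{2.1}$$

$$0\le\phi_3(a,b)\le a(1+b)\qquad(b\ge0), \tag{2.2}$$

$$|\phi_3(a,b)|=\lambda\big(|b|+\sqrt{a^2+b^2}-a\big)\qquad(b\le0). \tag{2.3}$$

Put $\psi:=\phi_3^2$. Then $\psi(0,b)=4\lambda^2[b]_-^2$. For $b<0$, the function $\psi(\cdot,b)$ decreases strictly on $R_+$ to the limit $\lambda^2b^2$.

The following assumption is in force throughout.

**Assumption I.** $E[\|M\|^2+\|q\|^2]<\infty$.

By dominated convergence, $f_1$ and $f_3$ are then finite and continuous on $R^n_+$. Conversely, if $f_3$ is finite on $R^n_+$, then (2.1) makes $y(x)$ square integrable for all $x>0$, and Assumption I follows.

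All the random vectors $y(x)$ lie in one finite-dimensional subspace of $L^2$. Bounded sequences of them therefore have convergent subsequences, and polyhedral arguments apply.

**Lemma 2.2** *Let $P\subseteq R^m$ be a polyhedron and let $T$ be an affine map from $R^m$ into a normed space. Then $T(P)$ is closed. Moreover, there is $c>0$ such that for each $x\in P$ some $v\in P$ satisfies $Tv=Tx$ and $\|v\|\le c(1+\|Tx\|)$.*

**Proof:** Choose coordinates in the finite-dimensional span of the range of $T$, and apply parts 1 and 2 of Lemma 2.1. ∎

For example, take the map $(x,s)\mapsto((Ax+p)_I+s,\ x_J)$ on $\{x\ge0,\ s\ge0\}$. Closedness of its image gives

$$x^k\ge0,\ \ x^k_J\to0,\ \ [(Ax^k+p)_I]_+\to0\quad\Longrightarrow\quad \exists\,u\ge0:\ u_J=0,\ (Au+p)_I\le0. \tag{2.4}$$

**Lemma 2.3** *Let $x^k\ge0$ and let $I$ be an index set. Suppose that $\{x^k_{I^c}\}$ and $\{[y(x^k)]_-\}$ are bounded, and that $t_k:=\|y(x^k)\|_E\to\infty$. Then there is $d\ge0$ with $d_{I^c}=0$, $Md\ge0$ and $\|Md\|_E=1$ such that, along a subsequence, $y(x^k)/t_k\to Md$ in $L^2$ and almost surely.*

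**Proof:** Apply Lemma 2.2 to $x\mapsto(x_{I^c},y(x))$ on $R^n_+$. We obtain $v^k\ge0$ with $v^k_{I^c}=x^k_{I^c}$, $y(v^k)=y(x^k)$ and $\|v^k\|=O(t_k)$. Since $y(x^k)/t_k=M(v^k/t_k)+q/t_k$, any accumulation point $d$ of $\{v^k/t_k\}$ has the stated properties. ∎

### 2.1 "min" function

**Theorem 2.1** *Suppose that every $d\ge0$ with $Md\ge0$ and $d^TMd=0$ satisfies $Md=0$. Then $f_1$ attains its infimum on $R^n_+$.*

**Proof:** Take a minimizing sequence $\{x^k\}$. After passing to a subsequence, $x_i^k\to\infty$ for $i$ in some set $I$, and $\{x^k_{I^c}\}$ is bounded. We also have $\|[y(x^k)]_-\|_E^2\le f_1(x^k)$.

Suppose $\{y(x^k)\}$ is unbounded, and take $d$ from Lemma 2.3. Since $Md$ is not almost surely zero, the hypothesis shows that $d^TMd>0$ with positive probability. So for some $i\in I$ the event $\{(Md)_i>0\}$ has positive probability. On this event, $\min(x_i^k,y_i(x^k))\to\infty$ along the subsequence. Fatou's lemma then contradicts the boundedness of $\{f_1(x^k)\}$.

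Thus $\{y(x^k)\}$ is bounded. Lemma 2.2 gives a bounded sequence $v^k\ge0$ with $v^k_{I^c}=x^k_{I^c}$ and $y(v^k)=y(x^k)$. For large $k$ we have $v^k\le x^k$. Since $|\min(a,b)|$ is nondecreasing in $a\ge0$, this yields $f_1(v^k)\le f_1(x^k)$. Any accumulation point of $\{v^k\}$ is a minimizer. ∎

### 2.2 Penalized FB function

We call $(u,d)$ an *escape ray of the SLCP* if it is an escape ray of $(M(\omega),q(\omega))$ almost surely. The terms balanced and flat are extended in the same way. Taking expectations shows that such a ray is an escape ray of $(\bar M,\bar q)$. Since $Md\ge0$ and $d^Ty(u)\le0$, each of these two quantities vanishes almost surely if its mean vanishes. Hence

$$\text{an escape ray of the SLCP is balanced (flat) if it is balanced (flat) for }(\bar M,\bar q). \tag{2.5}$$

**Theorem 2.2**

1. *The level sets $\{x\ge0\mid f_3(x)\le\gamma\}$ are all bounded if and only if the SLCP has no escape ray.*
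2. *If $(A,p)$ has no escape ray, there are $c,r_0>0$, depending only on $A,p,\lambda$, such that every SLCP with mean $(A,p)$ satisfies $f_3(x)\ge c\|x\|^2$ for all $x\ge0$ with $\|x\|\ge r_0$.*

**Proof:** 1. Let $(u,d)$ be an escape ray of the SLCP, and consider the $i$th term of $f_3(u+td)$ for $t\ge0$.

- If $d_i>0$, then $y_i(u+td)=y_i(u)\le0$, and the term is nonincreasing by (2.3).
- If $d_i=0<u_i$, then $(Md)_i=0$, and the term is constant.
- If $d_i=u_i=0$, the term equals $4\lambda^2\|[y_i(u)+t(Md)_i]_-\|_E^2$, which is nonincreasing.

So the whole ray lies in one level set.

Conversely, let $x^k\ge0$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, with $\{f_3(x^k)\}$ bounded. By (2.1), the sequences $\{[y_i(x^k)]_-\}$ and $\{x_i^k[y_i(x^k)]_+\}$ are bounded for every $i$. Hence $Md=\lim y(x^k)/\|x^k\|\ge0$. Put

$$I=\{i\mid d_i>0\},\qquad J=\{j\mid \|(Md)_j\|_E>0\}.$$

For $i\in I$ we have $[y_i(x^k)]_+\to0$, so $\{y_i(x^k)\}$ is bounded and $i\notin J$. Along a subsequence, $y_I(x^k)\to\eta\le0$. For $j\in J$ we have $\|[y_j(x^k)]_+\|_E\to\infty$, so $x_j^k\to0$. By Lemma 2.2 there is $u\ge0$ with $y_I(u)=\eta$ and $u_J=0$. Then $(u,d)$ is an escape ray of the SLCP.

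2. For $x\ge0$, let

$$r(x):=\sum_i\big([(Ax+p)_i]_-+x_i[(Ax+p)_i]_+\big).$$

The lower bound in (2.1) is convex in $b$. Jensen's inequality therefore gives

$$\kappa\, r(x)\le\sum_iE|\phi_3(x_i,y_i(x))|\le\sqrt{nf_3(x)} .$$

It suffices to exclude a sequence $x^k\geq 0$ with $\|x^k\|\to\infty$, $x^k/\|x^k\|\to d$ and $r(x^k)=o(\|x^k\|)$. For such a sequence, $Ad\ge0$. If $d_i>0$, then $[(Ax^k+p)_i]_+\to0$, so $(Ad)_i=0$. If $(Ad)_j>0$, then $x^k_j\to0$. Apply (2.4) with $I$ and $J$ the supports of $d$ and $Ad$. This yields an escape ray $(u,d)$ of $(A,p)$, a contradiction. ∎

### 2.3 Regularization

We now allow escape rays. Following [5], define for $\epsilon\ge0$

$$f_3(x,\epsilon):=\sum_iE\big[\psi(x_i,\,y_i(x)+\epsilon x_i)\big],$$

and let $S_\epsilon$ be the set of its minimizers over $x\in R^n_+$. This function is jointly continuous, by (2.1) and dominated convergence. We consider two alternative hypotheses.

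**(F)** Every escape ray of the SLCP is flat.

**(B)** Every escape ray of the SLCP is balanced, $M$ takes finitely many values, and $q\ge-\rho e$ for some constant $\rho$.

**Lemma 2.4** *Assume (F) or (B). Let $0\le\epsilon_k\to0$, $x^k\ge0$ and $\|x^k\|\to\infty$, and suppose $\{f_3(x^k,\epsilon_k)\}$ is bounded. Then, along a subsequence, there is a bounded sequence $v^k\ge0$ with*

$$f_3(v^k,\epsilon_k)\le f_3(x^k,\epsilon_k),$$

*and the inequality is strict whenever $\epsilon_k>0$.*

**Proof:** We pass to subsequences freely, and $C$ denotes constants independent of $k$. The vectors $z^k:=y(x^k)+\epsilon_kx^k$ lie in a fixed finite-dimensional space. We may therefore assume that there are index sets $I\ne\emptyset$ and $J$ such that

- $x_i^k\to\infty$ for $i\in I$, and $\{x^k_{I^c}\}$ is bounded;
- $\|z_j^k\|_E\to\infty$ for $j\in J$, and $z_i^k\to\zeta_i$ for $i\notin J$.

By (2.1), $\{[z_i^k]_-\}$ and $\{x_i^k[z_i^k]_+\}$ are bounded for every $i$. It follows that

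$$I\cap J=\emptyset,\qquad\zeta_I\le0,\qquad x_J^k\to0 .$$

*Step 1: $\epsilon_kx^k\to0$.* We may assume $x^k/\|x^k\|\to d$. The support $I_0$ of $d$ lies in $I$. Since $z^k/\|x^k\|\to Md$, we have $Md\ge0$ and $(Md)_{J^c}=0$.

Suppose $\epsilon_kx^k\not\to0$. Then $\epsilon_kx^k_{I_0}\ge\sigma e$ along a subsequence, for some $\sigma>0$. The image of $\{x\ge0,\ s\ge\sigma e\}$ under

$$(x,s)\mapsto(y_{I_0}(x)+s,\ x_J)$$

is closed, so it contains $(\zeta_{I_0},0)$. Hence some $u\ge0$ satisfies $u_J=0$ and $y_{I_0}(u)\le-\sigma e$. Then $(u,d)$ is an unbalanced escape ray of the SLCP, which both (F) and (B) exclude.

Consequently $y(x^k)-z^k\to0$. Another application of Lemma 2.2 gives a vector $\bar u$ with

$$\bar u\ge0,\qquad \bar u_J=0,\qquad y_I(\bar u)=\zeta_I\le0. \tag{2.6}$$

*Step 2: the divergent part of $y(x^k)$.* We construct events $B_1,\dots,B_n$ and a polyhedron $P\subseteq R^n_+$ with the following properties.

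(a) $B_i=\emptyset$ for $i\notin J$, and $\{y_i(x^k)1_{B_i^c}\}$ is bounded for every $i$.

(b) $x^k\in P$ for large $k$, and $y_i(v)\ge0$ on $B_i$ for every $v\in P$.

(c) If $\{v^k\}$ is bounded, then for large $k$ we have $(M(x^k-v^k))_i\ge0$ on $B_i$ for every $i$.

Under (F), the set $J$ is empty. Otherwise Lemma 2.3 would give $d\ge0$ with $d_{I^c}=0$, $Md\ge0$, $\|Md\|_E=1$ and $(Md)_{J^c}=0$. By (2.6), $(\bar u,d)$ would then be an escape ray that is not flat. So we take every $B_i$ empty and $P=R^n_+$.

Under (B), let $M^1,\dots,M^N$ be the values that $M$ takes with positive probability. We may assume that each $(M^\nu x^k)_i$ converges in $[-\infty,\infty]$. No limit is $-\infty$, because $\{[y(x^k)]_-\}$ is bounded. Let $D$ be the set of pairs $(i,\nu)$ for which the limit is $+\infty$. Then (a)–(c) hold with

$$B_i=\bigcup_{\nu:\,(i,\nu)\in D}\{M=M^\nu\},\qquad P=\{v\ge0\mid(M^\nu v)_i\ge\rho\ \text{ for all }(i,\nu)\in D\}.$$

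*Step 3: construction of $v^k$.* By (a), (b) and Lemma 2.2, there is a bounded sequence $v^k\in P$ with

$$v^k_{I^c}=x^k_{I^c},\qquad y_i(v^k)=y_i(x^k)\ \text{ on }B_i^c\quad(i=1,\dots,n). \tag{2.7}$$

For large $k$, the vector $d^k:=x^k-v^k$ is nonnegative and has support exactly $I$. By (a), (c) and (2.7), it satisfies $Md^k\ge0$ and $(Md^k)_{J^c}=0$. Thus $(u,d^k)$ is an escape ray of the SLCP whenever $u\ge0$, $u_J=0$ and $y_I(u)\le0$. All escape rays are balanced, so

$$u\ge0,\quad u_J=0,\quad y_I(u)\le0\quad\Longrightarrow\quad y_I(u)=0. \tag{2.8}$$

*Step 4: an error bound.* The set $\Pi:=\{(y_I(x),x_J)\mid x\ge0\}$ is a polyhedron in a finite-dimensional space. It contains the origin, by (2.6) and (2.8), so the cone it generates is closed.

The function $(\eta,w)\mapsto\|[\eta]_+\|_E+\|w\|$ is continuous and positively homogeneous. By (2.8), it is positive at every nonzero point of this cone. Compactness of the unit sphere gives

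$$\|y_I(x)\|_E\le C\big(\|[y_I(x)]_+\|_E+\|x_J\|\big)\qquad\text{for all }x\ge0 .$$

Define

$$\delta_k:=\big(\|[z_I^k]_+\|_E^2+\|x_J^k\|^2\big)^{1/2}.$$

We have $y_I(x^k)\le z_I^k$ and $0\le\epsilon_kx_I^k\le[z_I^k]_+-y_I(x^k)$. Therefore

$$\|y_I(x^k)\|_E+\epsilon_k\|x_I^k\|\le C\delta_k. \tag{2.9}$$

*Step 5: comparison.* Let

$$G_k(x):=\sum_{i\in I}E\big[\psi(x_i,y_i(x)+\epsilon_kx_i)\big]+\sum_{j\in J}E\big[\psi(x_j,y_j(x)+\epsilon_kx_j)1_{B_j}\big].$$

By (2.7), the function $f_3(\cdot,\epsilon_k)-G_k$ has the same value at $x^k$ and at $v^k$. It remains to compare the two values of $G_k$.

Let $L_k$ be the least of the numbers $x_i^k$ $(i\in I)$ and $\|[z_j^k]_+1_{B_j}\|_E$ $(j\in J)$. For $j\in J$, both $\{[z_j^k]_-\}$ and $\{z_j^k1_{B_j^c}\}$ are bounded, while $\|z_j^k\|_E\to\infty$. Hence $L_k\to\infty$. By (2.1),

$$G_k(x^k)\ge\kappa^2L_k^2\delta_k^2 .$$

At $v^k$, we estimate the terms with $i\in I$ by (2.1), (2.7) and $v_i^k\le x_i^k$. We estimate those with $j\in J$ by (b), (2.2) and $v_j^k=x_j^k$. This gives

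$$G_k(v^k)\le\sum_{i\in I}(2+v_i^k)^2\big(\|y_i(x^k)\|_E+\epsilon_kx_i^k\big)^2+\sum_{j\in J}(x_j^k)^2\,\|1+y_j(v^k)+\epsilon_kv_j^k\|_E^2 .$$

By (2.9) and the boundedness of $\{v^k\}$, the right-hand side is at most $C\delta_k^2$. So for large $k$,

$$f_3(x^k,\epsilon_k)-f_3(v^k,\epsilon_k)\ge(\kappa^2L_k^2-C)\delta_k^2\ge\delta_k^2 .$$

Finally, (2.9) shows that $\delta_k>0$ whenever $\epsilon_k>0$. ∎

**Theorem 2.3** *Assume (F) or (B). Then $S_{ERM}\ne\emptyset$. Moreover, there is $\epsilon_0>0$ such that the sets $S_\epsilon$, $0<\epsilon\le\epsilon_0$, are nonempty and have a bounded union. Every accumulation point of points $x_\epsilon\in S_\epsilon$ as $\epsilon\downarrow0$ belongs to $S_{ERM}$.*

**Proof:** Lemma 2.4 with $\epsilon_k=0$ turns an unbounded minimizing sequence of $f_3$ into a bounded one. Hence $S_{ERM}\ne\emptyset$.

Each principal minor of $\bar M+\epsilon I_n$, where $I_n$ is the identity matrix, is a monic polynomial in $\epsilon$. So all these minors are nonzero for small $\epsilon>0$. An escape ray $(u,d)$ of $(\bar M+\epsilon I_n,\bar q)$ would make the principal submatrix on the support of $d$ singular, so there is none. Part 2 of Theorem 2.2, applied to $(M+\epsilon I_n,q)$, gives $S_\epsilon\neq\emptyset$.

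Suppose the union is unbounded for every $\epsilon_0$. Then there are $0<\epsilon_k\to0$ and $x^k\in S_{\epsilon_k}$ with $\|x^k\|\to\infty$. Since $f_3(x^k,\epsilon_k)\le f_3(0,\epsilon_k)=f_3(0)$, Lemma 2.4 applies and contradicts the optimality of $x^k$.

The last assertion follows, as in [5, Theorem 2.3], by passing to the limit in $f_3(x_\epsilon,\epsilon)\le f_3(x,\epsilon)$. ∎

## 3 Robust solvability

We now fix the mean and let the distribution vary. Let $\mathcal D(A,p)$ be the class of all SLCPs that satisfy Assumption I and have mean $(A,p)$. Let $\mathcal D_0(A,p)$ be the subclass in which $M$ takes finitely many values and $q$ is bounded below. This subclass contains all finitely supported members, and all members with a fixed matrix and bounded $q$.

In the constructions below, $\theta$ is uniform on $[0,2]$ and $\xi$ is uniform on $\{-1,1\}$. They are independent of each other and of all other random choices.

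### 3.1 Arbitrary expectation matrix

The next lemma places the minimizer of a scalar problem at any prescribed point.

**Lemma 3.1** *Let $a_0\ge0$ and $b_0\in R$. There is a random pair $(\eta,m)$, defined on four equally likely outcomes, with $E[\eta]=b_0$ and $E[m]=0$, such that $a_0$ minimizes $E[\psi(a,\eta+m(a-a_0))]$ over $a\ge0$.*

**Proof:** Choose $\eta_1<0<\eta_2$ with $\eta_1+\eta_2=4b_0$. The four values of $(\eta,m)$ are $(\eta_1,s)$, $(\eta_2,-s)$, $(0,K)$ and $(0,-K)$, where $s$ and $K$ are still to be chosen. The first two contribute one quarter of

$$h(a):=\psi(a,\eta_1+s(a-a_0))+\psi(a,\eta_2-s(a-a_0)).$$

Since $\eta_1,\eta_2\ne0$, the restriction of $h$ to $R_+$ agrees near $a_0$ with a smooth function. Direct differentiation gives

$$\partial_b\psi(a_0,\eta_1)<0\le\partial_b\psi(a_0,\eta_2).$$

So $h'(a_0)$, taken from the right if $a_0=0$, is a nonconstant affine function of $s$. Choose $s$ so that it vanishes.

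There is then $C>0$ with $h(a)\ge h(a_0)-C(a-a_0)^2$ for all $a\ge0$. Near $a_0$ this follows from Taylor's theorem, and away from $a_0$ it follows from $h\ge0$. By (2.3),

$$\psi(a,K(a-a_0))+\psi(a,-K(a-a_0))\ge\lambda^2K^2(a-a_0)^2,$$

and the left-hand side is zero at $a_0$. It suffices to take $\lambda^2K^2\ge C$. ∎

**Theorem 3.1** *Let $A\in R^{n\times n}$ and $p\in R^n$ be arbitrary, and let the ERM formulation be defined by $\phi_3$.*

1. *$S_{ERM}$ is nonempty and bounded for every member of $\mathcal D(A,p)$ if and only if $(A,p)$ has no escape ray.*
2. *$S_{ERM}$ is nonempty for every member of $\mathcal D(A,p)$ if and only if every escape ray of $(A,p)$ is flat.*
3. *$S_{ERM}$ is nonempty for every member of $\mathcal D_0(A,p)$ if and only if every escape ray of $(A,p)$ is balanced.*

*When one of these conditions holds, all conclusions of Theorem 2.3 hold throughout the corresponding class. When the condition in part 1 or 3 fails, there is a counterexample with at most five scenarios. When the condition in part 2 fails, there is one with bounded data.*

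**Proof:** Sufficiency, together with the statement on Theorem 2.3, follows from (2.5) and Theorems 2.2 and 2.3.

For necessity, let $(u,d)$ be an escape ray of $(A,p)$. Let $I$ be the support of $d$ and put $w=Au+p$, so that $w_I\le0$. For each $i\notin I$, take $(\eta_i,m_i)$ from Lemma 3.1 with $a_0=u_i$ and $b_0=2w_i$, using the same four outcomes for all $i$. Define an SLCP by giving probability $1/2$ to each of the two alternatives

$$y(x)=2A(x-u), \tag{3.1}$$

$$y_i(x)=\begin{cases}2w_i,&i\in I,\\ \eta_i+m_i(x_i-u_i),&i\notin I.\end{cases} \tag{3.2}$$

It has at most five scenarios, and $E[y(x)]=A(x-u)+w=Ax+p$. Write $2f_3=g+h$, where $g$ and $h$ are the expected residuals under (3.1) and (3.2).

For $t\ge0$, the vectors $u+td$ and $2tAd$ are nonnegative and orthogonal. Hence $g(u+td)=0$. Next,

$$h(x)=\sum_{i\in I}\psi(x_i,2w_i)+\sum_{i\notin I}h_i(x_i),$$

where $h_i$ is minimized over $R_+$ at $u_i$. Put

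$$h_\infty:=4\lambda^2\|w_I\|^2+\sum_{i\notin I}h_i(u_i).$$

By (2.3), $h\ge h_\infty$ on $R^n_+$, and $h(u+td)\to h_\infty$ as $t\to\infty$. Thus $\inf f_3=h_\infty/2$.

(i) Suppose the ray is not balanced. Then $w_i<0$ for some $i\in I$, so $h>h_\infty$ everywhere and $S_{ERM}=\emptyset$. This proves necessity in part 3.

(ii) Suppose the ray is balanced. Then $h(u+td)=h_\infty$ for all $t\ge0$, so $S_{ERM}$ is unbounded. Together with (i), this proves necessity in part 1.

(iii) Suppose $(Ad)_j>0$ for some $j$. Then $u_j=d_j=0$. Replace (3.1) by

$$y(x)=2\theta A(x-u)+\xi e_j,$$

where $e_j$ is the $j$th unit vector. The mean is unchanged and the data are bounded. For every $x$ we have $y_j(x)<0$ when $\xi=-1$ and $\theta$ is small, so now $g>0$ everywhere. On the other hand, dominated convergence gives

$$g(u+td)=4\lambda^2\big\|[2\theta t(Ad)_j+\xi]_-\big\|_E^2\to0 .$$

The infimum of $f_3$ is still $h_\infty/2$, and it is not attained. Together with (i), this proves necessity in part 2. ∎

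For the "min" function, finitely supported problems are always solvable [5, Lemma 2.2]. For general distributions, the exact condition does not involve $p$.

**Theorem 3.2** *Let $A$ and $p$ be arbitrary. The function $f_1$ attains its infimum on $R^n_+$ for every member of $\mathcal D(A,p)$ if and only if $Ad=0$ for all $d\in\mathrm{SOL}(A,0)$.*

**Proof:** Assume the condition, and let $d\ge0$ satisfy $Md\ge0$ and $d^TMd=0$. Then $d\in\mathrm{SOL}(A,0)$, so $E[Md]=0$ and hence $Md=0$. Theorem 2.1 applies.

Conversely, let $d\in\mathrm{SOL}(A,0)$ with $(Ad)_j>0$. Let $I$ be the support of $d$, and let $Q$ be the orthogonal projection onto $d^\perp$. For a constant $K>0$, give probability $1/3$ to each of

$$y(x)=3\theta Ax+K\xi e_j,\qquad y(x)=\xi Qx,\qquad y(x)=3p .$$

The mean is $(A,p)$. Write $3f_1=g_K+r+h$ accordingly.

As in (iii) above, $g_K>0$ on $R^n_+$ and $g_K(td)\to0$ as $t\to\infty$. We also have $r(td)=0$ and $r(x)\ge\frac12\|Qx\|^2$. For large $t$,

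$$h(td)=h_\infty:=9\|p_I\|^2+9\|[p_{I^c}]_-\|^2 .$$

So $3f_1(td)\to h_\infty$.

The set $X:=\{x\ge0\mid r(x)+h(x)<h_\infty\}$ does not depend on $K$, and it is bounded. To see this, write $x\in X$ as $Qx+sd$. Then $\|Qx\|^2\le2h_\infty$. Since $h(x)<h_\infty$, some $i\in I$ satisfies $0\le x_i<3p_i$. This bounds $s=(x_i-(Qx)_i)/d_i$.

Finally, $g_K(x)\ge\frac12[K-6|(Ax)_j|]_+^2$, so we can choose $K$ with $g_K>h_\infty$ on $X$. Then $3f_1>h_\infty$ on all of $R^n_+$, and the infimum is not attained. ∎

### 3.2 Monotone problems and their extensions

A matrix $A$ is *copositive-plus* [7] if $d^TAd\ge0$ for all $d\ge0$, and equality for such a $d$ implies $(A+A^T)d=0$. It is a *$P_*$ matrix* [11] if there is $\tau\ge0$ with

$$z^TAz+4\tau\sum_i[z_i(Az)_i]_+\ge0\qquad\text{for all }z\in R^n. \tag{3.3}$$

Both classes contain all positive semi-definite matrices, symmetric or not.

**Lemma 3.2** *Let $A$ be copositive-plus or a $P_*$ matrix. Let $\hat x\ge0$ and $\hat y:=A\hat x+p\ge0$. Then every escape ray $(u,d)$ of $(A,p)$ satisfies*

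$$d^T(Au+p)=d^T\hat y=\hat x^TAd=0 .$$

**Proof:** Put

$$c_i:=-d_i(Au+p)_i+d_i\hat y_i+\hat x_i(Ad)_i .$$

All three terms are nonnegative, so it suffices to show that $\sum_ic_i=0$.

If $A$ is copositive-plus, then $A^Td=-Ad$. Hence

$$\sum_ic_i=d^TA(\hat x-u)+\hat x^TAd=u^TAd=0 .$$

If $A$ is a $P_*$ matrix, take $z=u+td-\hat x$. Since $u_i(Ad)_i=d_i(Ad)_i=0$, we have $z_i(Az)_i=\gamma_i-tc_i$ with $\gamma_i$ independent of $t$. The positive parts in (3.3) stay bounded as $t\to\infty$, which forces $\sum_ic_i=0$. ∎

**Theorem 3.3** *Let $A$ be copositive-plus or a $P_*$ matrix, and put $S=\mathrm{SOL}(A,p)$. Within each part, the three statements are equivalent.*

1. *(a) $(A,p)$ has no escape ray. (b) $Ax+p>0$ for some $x>0$. (c) $S$ is nonempty and bounded.*
2. *(a) Every escape ray of $(A,p)$ is flat. (b) $Ax+p\ge0$ for some $x>0$. (c) $AS=\{Ax\mid x\in S\}$ is nonempty and bounded.*
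3. *(a) Every escape ray of $(A,p)$ is balanced. (b) $Ax+p\ge0$ for some $x\ge0$. (c) $S$ is nonempty.*

The equivalence of (b) and (c) in parts 1 and 3 is classical, at least for monotone problems; see [3, 7, 11]. The purpose here is to connect these conditions with (a), and hence with Theorem 3.1.

**Proof:** In every part, Lemma 3.2 shows that (b) implies (a).

*Part 3.* Clearly (c) implies (b). Assume (a), and let $\epsilon>0$. If $A$ is copositive-plus, then $A+\epsilon I_n$ is strictly copositive. If $A$ is a $P_*$ matrix, then $A+\epsilon I_n$ is a $P$-matrix, because (3.3) excludes any $z\ne0$ with $z_i(Az)_i\le-\epsilon z_i^2$ for all $i$.

In either case, LCP$(A+\epsilon I_n,p)$ has a solution $x_\epsilon$. It lies in $S_\epsilon$ for the constant data $(A,p)$. By Theorem 2.3, $x_\epsilon$ stays bounded as $\epsilon\downarrow0$. Any accumulation point lies in $S$, which proves (c).

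*Parts 1 and 2: (a) implies (b).* Put $b=-e$ in part 1 and $b=Ae$ in part 2. Suppose that LCP$(A,p+b/k)$ is infeasible for every positive integer $k$. By part 3, $(A,p+b/k)$ has an unbalanced escape ray $(u^k,d^k)$. Along a subsequence, the supports $I$ of $d^k$ and $J$ of $Ad^k$ are constant, and

$$u_J^k=0,\qquad(Au^k+p)_I\le-b_I/k .$$

By (2.4), there is $u$ such that $(u,d^k)$ is an escape ray of $(A,p)$. In part 1 this is a contradiction. In part 2 it gives $Ad^k=0$. Then $(u^k+e/k,\,d^k)$ is an unbalanced escape ray of $(A,p)$, again a contradiction.

Hence $Ax+p+b/k\ge0$ for some $k$ and some $x\ge0$. In part 1, $x+\sigma e$ satisfies (b) for small $\sigma>0$. In part 2, $x+e/k$ satisfies (b).

*Parts 1 and 2: (a) is equivalent to (c).* Assume (c) and take $\hat x\in S$. For an escape ray $(u,d)$, Lemma 3.2 shows that the ray is balanced and that $\hat x+td\in S$ for all $t\ge0$. This is impossible if $S$ is bounded, and it forces $Ad=0$ if $AS$ is bounded.

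Conversely, assume (a). By part 3, $S$ is nonempty. It is a finite union of polyhedra. So if $S$ is unbounded, it contains a half-line $\{u+td\mid t\ge0\}$ with $d\ne0$. If $AS$ is unbounded, the half-line can be chosen with $Ad\ne0$. For any such half-line, $(u,d)$ is an escape ray, and in each case this contradicts (a). ∎

**Corollary 3.1** *Let $\bar M$ be positive semi-definite and let $S_{EV}\ne\emptyset$. Then $S_{ERM}\ne\emptyset$, and the other conclusions of Theorem 2.3 hold, in each of the following cases:*

1. *$\bar Mx+\bar q\ge0$ for some $x>0$;*
2. *$\bar M$ is symmetric;*
3. *$M$ takes finitely many values and $q$ is bounded below.*

*If $\bar M$ is symmetric positive semi-definite, then $f_1$ has a minimizer on $R^n_+$ whether or not $S_{EV}$ is empty.*

**Proof:** Combine Theorems 3.1–3.3. For symmetric positive semi-definite $\bar M$, note that $d^T\bar Md=0$ implies $\bar Md=0$. ∎

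**Example 3.1** Let $M$ be the Laplacian of a connected graph with random positive edge weights, and let $e^T\bar q=0$. Since $Me=0$, the matrix $M$ is not stochastic $R_0$. The equation $\bar Mx=-\bar q$ is solvable, and adding large multiples of $e$ to a solution shows that $S_{EV}$ is nonempty and unbounded. Thus neither the stochastic $R_0$ condition of [8] nor the boundedness hypothesis of [6] holds. Under Assumption I, Corollary 3.1 still gives minimizers of both $f_1$ and $f_3$.

**Remark 3.1** Let $A$ be positive semi-definite. The conditions (b) of Theorem 3.3 remain necessary for the properties in Theorem 3.1 even if every realization $M(\omega)$ is required to be positive semi-definite.

Suppose first that 3(b) fails, and take the constant data $(A,p)$. Fix $x\ge0$, and let $(\alpha_i,\beta_i)$ be the gradient of $\psi$ at $(x_i,(Ax+p)_i)$. This gradient is zero where $\phi_3$ vanishes. Elsewhere both partial derivatives of $\phi_3$ are positive, so $\alpha_i\beta_i>0$. Also, $\beta_i\le0$ when $x_i=0$. Hence $-\beta$ is a feasible direction, and the derivative of $f_3$ along it is $-\alpha^T\beta-\beta^TA\beta<0$. Therefore $S_{ERM}=\emptyset$.

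If 3(b) holds but 1(b) fails, the constant data give the unbounded set $S_{ERM}=S$.

If 3(b) holds but 2(b) fails, then $S$ contains a half-line whose direction $d$ has $(Ad)_j>0$ for some $j$. Take $y(x)=\theta(Ax+p)+\xi e_j$. Then $f_3$ is positive everywhere and tends to zero along this half-line, so $S_{ERM}=\emptyset$.

## 4 Final remark

For the penalized FB function and square integrable data, the escape rays of the mean problem decide exactly whether the ERM formulation is solvable under every distribution with that mean. In the monotone case, strict feasibility is needed only to guarantee a bounded solution set. A feasible point with $x>0$ guarantees existence for all such distributions, and any feasible point guarantees it for finitely supported ones. None of these conditions on the mean can be weakened. An individual distribution may still have a solution when they fail, and Theorems 2.2 and 2.3 give conditions that use the distribution itself.

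## References

[1] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, New York, 2003.

[2] D.P. Bertsekas and P. Tseng, Set intersection theorems and existence of optimal solutions, *Math. Programming*, **110** (2007) 287–314.

[3] B. Chen, X. Chen and C. Kanzow, A penalized Fischer-Burmeister NCP-function, *Math. Programming*, **88** (2000) 211–216.

[4] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.*, **30** (2005) 1022–1038.

[5] X. Chen, C. Zhang and M. Fukushima, Robust solution of monotone stochastic linear complementarity problems, manuscript, 19 July 2005.

[6] X. Chen, C. Zhang and M. Fukushima, Robust solution of monotone stochastic linear complementarity problems, *Math. Programming*, **117** (2009) 51–80.

[7] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, New York, 1992.

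[8] H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, *SIAM J. Optim.*, **18** (2007) 482–506.

[9] G. Gürkan, A.Y. Özge and S.M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Programming*, **84** (1999) 313–333.

[10] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952) 263–265.

[11] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[12] C. Ling, L. Qi, G. Zhou and L. Caccetta, Properties of expected residual functions arising from stochastic complementarity problems, *Pacific J. Optim.*, **7** (2011) 249–262.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[14] C. Zhang, Existence of optimal solutions for general stochastic linear complementarity problems, *Oper. Res. Lett.*, **39** (2011) 78–82.

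[15] C. Zhang and X. Chen, Stochastic nonlinear complementarity problem and applications to traffic equilibrium under uncertainty, *J. Optim. Theory Appl.*, **137** (2008) 277–295.
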